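# Half the balance: The exact price of private splits on categorical data

Claude

*Autonomous unpublished manuscript*

## Abstract

Private decision trees work best when no leaf is nearly empty. On a numerical attribute, private medians provide this balance cheaply. We ask how much balance can be obtained privately on categorical attributes, where a split may be any set of categories. We compare the smallest leaf of an $\epsilon$-differentially private tree with $m$ leaves to the best possible value, OPT, with no bound on the number of categories. There are three answers. With one attribute, the optimal loss is additive and of order $\sqrt{\mathrm{OPT}\log m/\epsilon}$. With several attributes the loss becomes multiplicative, and the best fraction of OPT that can always be kept is exactly $1/2$. If the tree must also be complete, as it is when grown to a fixed depth, the best fraction is $\Theta(m^{-1/2})$. The last two optima are attained by the exponential mechanism, after a change of base measure.

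## 1 Introduction

Sensitive tables often contain attributes with very many categories, such as postcodes, diagnoses and product codes. Decision trees handle such attributes by sending a subset of the categories to each child. When the tree is to be published, differential privacy (DP; Dwork et al., 2006) limits how closely these subsets may follow the data.

Privacy also changes what makes a tree good. The noise in a private leaf mean is inversely proportional to the number of records in the leaf. For this reason, Consul and Williamson (2020) proposed DiPriMe forests, which spend part of the privacy budget on balancing the leaves. They split numerical attributes at a private median. They split categorical attributes by running the exponential mechanism over all subsets, scored by balance. Their utility analysis is carried out for numerical attributes.

This leaves a basic question: *how close can a private tree come to the most balanced tree on categorical data?* Categories have no order to search along, and a frequent category cannot be divided. The standard analysis of the exponential mechanism gives a loss proportional to the number of categories, which says nothing when that number is comparable to the sample size.

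We answer the question with matching upper and lower bounds, none of which depends on the number of categories.

| Attributes | Shape of the tree | Best private guarantee for the smallest leaf |
|---|---|---|
| One | Free or complete | $\mathrm{OPT}-\Theta(\sqrt{\mathrm{OPT}\log m/\epsilon})$ |
| Any number | Free | $(1/2-o(1))\,\mathrm{OPT}$ |
| Any number | Complete | $\Theta(m^{-1/2})\,\mathrm{OPT}$ |

*Table 1. Worst-case guarantees for large OPT and fixed $\epsilon\le1$. Each row compares against the best tree of the permitted shape.*

The lower bounds apply to every private mechanism, even on datasets that admit a perfectly balanced tree. The last two rows have a consequence for design: a private tree can keep its leaves balanced only if its shape is allowed to be unbalanced.

Sec. 2 recalls the tools we need. Sec. 3 presents the mechanisms, their guarantees and related work. Sec. 4 works through two small examples, one of which shows that the categorical split of DiPriMe can lose a constant fraction of the data. Proofs are in the appendix.

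## 2 Differential Privacy

A mechanism $\mathcal F$ is $\epsilon$-DP if $\Pr[\mathcal F(D)\in S]\le e^\epsilon\Pr[\mathcal F(D')\in S]$ for all events $S$ and all datasets $D,D'$ that differ by adding or removing one record. If they differ by $j$ such changes, the factor is $e^{j\epsilon}$. Budgets add under adaptive composition (Dwork and Roth, 2014). Logarithms are natural, $x_+=\max\{x,0\}$, and $c,C$ denote positive absolute constants.

**Laplace mechanism (Dwork et al., 2006).** Adding independent Laplace noise of scale $b$ to a vector of $\ell_1$-sensitivity one is $(1/b)$-DP.

**Exponential mechanism (McSherry and Talwar, 2007).** Let $\mu$ be a fixed probability measure, and let $f(\tau,D)$ be a score that increases by between 0 and 1 when a record is added. Sampling $\tau$ with probability $\mu(\tau)e^{\epsilon f(\tau,D)}/Z$ is $\epsilon$-DP, since the numerator and $Z$ both grow by factors in $[1,e^\epsilon]$. The relative entropy of this law with respect to $\mu$ is $\epsilon\,\mathbb Ef-\log Z\ge0$. Hence, for every $t$,

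$$\mathbb E f\ \ge\ t-\frac1\epsilon\log\frac1{\mu(f\ge t)}.\tag{1}$$

## 3 Differentially private trees on categorical attributes

A record has $p$ attributes, each with a public finite set of categories. A tree is binary. Each internal node names an attribute and the set of its categories that go left. Attributes may be reused, and empty sides are allowed.

The *occupancy* $\mathrm{occ}(\tau,D)$ is the number of records in the smallest leaf of $\tau$. For $m\ge2$, let $\mathrm{OPT}_m(D)$ be its maximum over trees with $m$ leaves. For $m=2^d$, let $\mathrm{OPT}^{\rm c}_m(D)$ be its maximum over complete trees of depth $d$.

With one attribute, any partition of the categories into $m$ groups can be realized on any shape. In that case we only need to choose the partition.

### 3.1 Two mechanisms

For one attribute, we merge rare categories into blocks. The blocks must be small enough to permit a good partition, but few enough that their noisy counts do not accumulate much error.

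> **Algorithm 1: Merge, then partition**
>
> Put $b=6/\epsilon$ and $\lambda=b\log m$. Each "noise" is a fresh Laplace variable of scale $b$.
>
> 1. Let $\hat T=\mathrm{OPT}_m(D)+\text{noise}$. Set $r=2+\lfloor(\hat T_+/\lambda)^{1/2}\rfloor$, $\Delta=8r\lambda$ and $M=(mr)^3$.
> 2. Assign the categories to $M$ buckets, independently and uniformly.
> 3. Make a *solo* block of each bucket whose count plus noise is at least $3\Delta$.
> 4. Scan the other buckets in order. Start a block with threshold $2\Delta+\text{noise}$. After adding each bucket, compare the block's count plus noise with the threshold. If the threshold is reached, the block is *closed*, and the next bucket starts a new block. An unfinished last block is *open*.
> 5. Give each block the weight $(\text{count}+\text{noise}-\lambda)_+$.
> 6. Return a partition of the blocks into $m$ groups that maximizes the least total weight.

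For several attributes, we sample the whole tree at once.

> **Algorithm 2: Exponential mechanism with random biases**
>
> 1. Define a distribution $\mu$ on trees as follows. Choose a shape with $m$ leaves uniformly, or take the complete shape if that is required. Independently at each internal node, choose a uniform attribute and a uniform *bias* $q\in[0,1]$. Send each category left independently with probability $q$.
> 2. Return $\tau$ with probability proportional to $\mu(\tau)e^{\epsilon\,\mathrm{occ}(\tau,D)}$.

For one split on one attribute, fixing $q=1/2$ recovers the categorical split of DiPriMe, with its score read as minus the imbalance, as in the numerical case.

**Privacy analysis.** Steps 1, 3 and 5 of Algorithm 1 each cost $1/b$, and Step 4 costs $3/b$ (Appendix A). The total is $\epsilon$. Algorithm 2 is $\epsilon$-DP by Sec. 2.

### 3.2 Utility analysis

We begin with one attribute, where privacy costs only a lower-order term.

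**Theorem 1 (One attribute).** *Let $p=1$ and $0<\epsilon\le1$.*

*(a) On every dataset, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{occ}\ \ge\ \mathrm{OPT}_m-C\sqrt{\mathrm{OPT}_m\log m/\epsilon}.$$

*(b) Let $N\ge2m$, and suppose there are at least $N$ categories. Every $\epsilon$-DP mechanism has a dataset of at most $N$ records on which*
$$\mathrm{OPT}_m-\mathbb E\,\mathrm{occ}\ \ge\ c\min\left\{\frac Nm,\ \sqrt{\frac{N\log m}{m\epsilon}}\right\}.$$

The two bounds match, because the loss is at most $\mathrm{OPT}_m\le N/m$. Taking $m=2$ gives the error of a private "categorical median".

**Corollary 1.1.** *For $\epsilon\le1$, $N\ge4/\epsilon$ and at least $N$ categories, the minimax excess imbalance of a private binary split of at most $N$ records is $\Theta(\sqrt{N/\epsilon})$.*

With several attributes, the best tree can route each rare category according to the other attributes of its records. A private tree cannot imitate this. It can, however, pool rare categories and cut the pool into new leaves. This always recovers half of the optimum, and no method guarantees more.

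**Theorem 2 (Free shape).** *Let $\epsilon>0$ and $0<\eta<1$.*

*(a) For all $m,p$ and every dataset, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{occ}\ \ge\ \left(\tfrac12-\eta\right)\mathrm{OPT}_m-\frac C\epsilon\left(m\log p+\frac{m^5}{\eta^2}\log\frac m\eta\right).$$

*(b) There are $m$ and $p$ such that, for infinitely many $T$, the following holds on a domain with only one non-binary attribute. Every $\epsilon$-DP mechanism returning a tree with $m$ leaves has a dataset of $mT$ records on which $\mathrm{OPT}_m=T$ and $\mathbb E\,\mathrm{occ}\le(\frac12+\eta)T$.*

Pooling changes the shape of the tree. When the shape is prescribed, much more is lost.

**Theorem 3 (Complete shape).** *Let $\epsilon>0$ and $m=2^d$ with $d\ge4$.*

*(a) For all $p$ and every dataset, Algorithm 2 with the complete shape satisfies*
$$\mathbb E\,\mathrm{occ}\ \ge\ \frac{\mathrm{OPT}^{\rm c}_m}{8\sqrt m}-\frac C\epsilon\left(m\log p+m^6\log m\right).$$

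*(b) For every integer $T\ge1$, the following holds on a domain with $m-1$ attributes. Every $\epsilon$-DP mechanism returning a complete tree of depth $d$ has a dataset of $mT$ records on which $\mathrm{OPT}^{\rm c}_m=T$ and $\mathbb E\,\mathrm{occ}\le10e^{4\epsilon}T/\sqrt m$.*

In both lower bounds $T$ is arbitrarily large, so no additive allowance depending on $m,p,\epsilon$ improves the ratios. Both upper bounds also cover numerical attributes on finite grids. We replace each threshold by a binary attribute, which affects only the term $\log p$.

### 3.3 Related work

The closest work is Consul and Williamson (2020), from which we take the balance objective and the categorical split. With $k$ categories per attribute, the exponential mechanism with a uniform base measure on trees loses $O(m(k+\log p)/\epsilon)$, by (1). We know of no earlier bound for this problem that is free of $k$, and of no earlier lower bound. Private kd-trees (Cormode et al., 2012) and private quantiles (Kaplan et al., 2022) use an order on the domain. Recent methods for private forests decide which nodes of a given tree are well populated (Lebeda et al., 2026; Bao et al., 2026), but do not compete with the best choice of splits.

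Square-root errors also arise for anonymized histograms, which release the counts without the category names (Aldà and Simon, 2018; Suresh, 2019; Manurangsi, 2021). A split must name its categories, and the rate in Corollary 1.1 lacks the factor $\sqrt{\log(1/\epsilon)}$ that is necessary there. Private fair division and discrepancy (Manurangsi and Suksompong, 2025; Dupré la Tour, 2026) measure imbalance in whole items. Here a single item can be as large as a leaf.

We borrow several ideas. Merging small items is standard in approximation schemes for scheduling (Alon et al., 1998). Step 4 is the private partition procedure of Dwork et al. (2015). Theorem 1(b) embeds private top-$r$ selection, whose logarithmic cost is known (Bafna and Ullman, 2017). Obtaining a private algorithm from a data-independent distribution follows Beimel et al. (2013), and the uniform bias is the classical Bayes–Laplace prior. The main new ingredients are the two rerouting arguments (Lemmas 3 and 4) and the instances that match them.

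## 4 Examples

### 4.1 A single split

Take one category with $T$ records and $T$ categories with one record each, so that $\mathrm{OPT}_2=T$. The occupancy of a split is the number $J$ of singletons placed opposite the large category.

Under the DiPriMe split, $J$ is binomial with success probability $e^\epsilon/(1+e^\epsilon)$. The expected loss is $T/(1+e^\epsilon)$, which is linear in the sample size.

Under Algorithm 2,
$$\Pr[J=j]\ \propto\ e^{\epsilon j}\binom Tj\Big/\binom{T+1}j\ \propto\ e^{\epsilon j}(T+1-j).$$
Thus $T-J$ is a truncated negative binomial variable, with mean at most $2/(e^\epsilon-1)$. For $T=10^4$ and $\epsilon=1$, the expected loss falls from about 2689 records to fewer than 1.2.

### 4.2 Two attributes and three leaves

A multiplicative loss appears as soon as $p=2$ and $m=3$. Consider the counts below. The $2n$ records in the last row have distinct values of $A$, which we call identifiers, assigned in random order.

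| | $Y=0$ | $Y=1$ |
|---|---|---|
| $A=a_1$ | $n$ | $n$ |
| $A=a_2$ | $3n$ | $2n$ |
| $A$ is an identifier | $n$ | $n$ |

We can form one leaf from $a_1$ and the identifiers with $Y=0$, and split the rest on $Y$. Hence $\mathrm{OPT}_3=3n$.

If a tree has occupancy above $5n/2$, the leaf adjacent to its root has size strictly between $5n/2$ and $4n$. The root must therefore split on $A$, and that leaf must contain $a_1$ but not $a_2$. The other node must split on $Y$.

For a tree of this form, let $U_y$ count the identifiers with $Y=y$ in that first leaf. Two of the leaves have sizes $2n+U_0+U_1$ and $3n-U_1$. Adding the first to twice the second gives $3\,\mathrm{occ}\le7n+K$, where $K=U_0+n-U_1$.

Now $K$ is the number of correct answers if we guess $Y=0$ for the identifiers in the first leaf and $Y=1$ for the others. For any other tree, guess $Y=0$ throughout; then $K=n$ and the same inequality holds. Lemma 1 in the appendix bounds $\mathbb EK$, and shows that every $\epsilon$-DP mechanism has
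$$\mathbb E\,\mathrm{occ}\ \le\ \frac{8+\tanh2\epsilon}{9}\,\mathrm{OPT}_3 .$$

## 5 Discussion

On categorical data, the cost of private balance is a square-root term for one attribute, a factor of two for several, and a factor of order $\sqrt m$ when the shape is fixed to be complete. The proofs suggest two changes to private tree builders: randomize the bias of categorical splits, and fix the number of leaves instead of the depth.

Our results concern occupancy and do not address prediction error. They are also information-theoretic: Algorithm 1 calls an exact partition solver twice, and we give no efficient sampler for Algorithm 2. The additive terms in Theorems 2 and 3 are not optimized, and the best ratios for a fixed number of attributes remain open.

# Appendix

Appendix A completes the privacy analysis, and Appendix B proves the theorems.

## A Sensitivity analysis

**Occupancy and counts.** Adding a record raises one leaf count by one. It therefore raises $\mathrm{occ}$ and $\mathrm{OPT}_m$ by 0 or 1. Given the earlier steps, the count vectors in Steps 3 and 5 have $\ell_1$-sensitivity one.

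**The scan in Step 4.** The probability of a given division into blocks is a product with one factor per block. For a closed block, the factor is the probability that only its last comparison succeeds. For the open block, it is the probability that none succeeds.

One record affects at most one factor, and changes each running count in that block by at most one. Raise the threshold noise by 1, and raise the noise of the successful comparison, if there is one, by 2. This translation takes noise values that produce the pattern on one dataset to values that produce it on the other. It changes the density by a factor of at most $e^{3/b}$.

## B Proofs

### B.1 Theorem 1: One attribute costs a square root

**Proof of (a).** Write $T=\mathrm{OPT}_m$, and let $x_i$ be the count of category $i$. Condition first on a value $\hat T\ge T/8$. Since $(r-1)^2\lambda\ge\hat T$, we have $T\le(r-1)\Delta$.

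Call $i$ *heavy* if $x_i>\Delta$, and *light* otherwise. Put $\bar x_i=\min\{x_i,\Delta\}$. Then
$$\sum_i\bar x_i\le m(T+\Delta)\le mr\Delta.\tag{2}$$
Indeed, if the first inequality failed, we could greedily form $m$ disjoint groups with $\bar x$-totals in $(T,T+\Delta]$. This would contradict the definition of $T$.

*A good event.* Let $V=\sum\bar x_i\bar x_j$, summed over ordered pairs $i\ne j$ that share a bucket. By (2), $\mathbb EV\le\Delta^2/(mr)$. Steps 3 and 4 use at most $3M$ noise variables. Each exceeds $\Delta/2$ in absolute value with probability $m^{-4r}\le(mr)^{-4}$.

Let $G$ be the event that $V<2\Delta^2$ and that none of these variables exceeds $\Delta/2$ in absolute value. Then
$$\Pr[G^c]\le\frac1{2mr}+\frac3{mr}\le\frac2r.$$
So $G^c$ contributes at most $2T/r\le2\Delta$ to the expected loss.

On $G$, the bound on $V$ has three consequences:

- No two heavy categories share a bucket.
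- The light categories that share buckets with heavy ones have total count below $\Delta$.
- A bucket with only light categories has count $y<2\Delta$, since it contributes at least $y(y-\Delta)$ to $V$.

Each solo block has count at least $2.5\Delta$, so it contains exactly one heavy category. Every other bucket has count below $3.5\Delta$. A block that fails a comparison has count below $3\Delta$ at that time. Hence closed blocks have counts in $[\Delta,7\Delta]$, and the open block has count below $3\Delta$. Solo and closed blocks have $\bar x$-total at least $\Delta$, so by (2) there are at most $mr+1$ blocks.

*A good partition of the blocks.* Fix an optimal partition of the categories. Give each solo block to the group containing its heavy category. Let $h_j$ be the total count of these heavy categories in group $j$. All remaining categories have total count at least $\sum_j(T-h_j)_+$. The closed blocks therefore have total count at least $\sum_j(T-h_j)_+-4\Delta$.

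Add closed blocks to each group in turn until its count reaches $T-11\Delta$. A group that needs any takes less than $T-h_j-4\Delta$, so the supply does not run out. If a group now has more than $r$ blocks, keep only $r$ of them; their count is at least $r\Delta\ge T$. We obtain $m$ disjoint groups, each with at most $r$ blocks and count at least $T-11\Delta$.

*The effect of the noisy weights.* Let block $B$ have count $z_B$, weight $w_B$ and Step 5 noise $\zeta_B$. With $e_B=(|\zeta_B|-\lambda)_+$, we have
$$z_B-2\lambda-e_B\le w_B\le z_B+e_B,\qquad \mathbb Ee_B=b/m.$$
Comparing the output with the groups just constructed gives
$$\mathrm{occ}\ \ge\ T-11\Delta-2r\lambda-2\sum_Be_B.$$
Given the blocks, $\mathbb E\sum_Be_B\le2rb\le3r\lambda$. The expected loss is thus at most $12\Delta$ on $G$, and at most $14\Delta$ in all.

*Averaging over Step 1.* The event $\hat T<T/8$ contributes at most $Te^{-7T/(8b)}\le b$. Also, $\mathbb Er\le2+\sqrt{(T+b)/\lambda}$. The expected loss is therefore $O(\lambda+\sqrt{T\lambda})$. It is also at most $T$, so it is $O(\sqrt{T\lambda})$. ∎

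**Proof of (b).** Put $L=N/m$ and
$$a=\min\{\lceil(\log m)/(2\epsilon)\rceil,\ \lfloor L/2\rfloor\}.$$
Let $r\ge1$ be the largest integer with $T:=ar(r+1)\le L$. Then $L<a(r+1)(r+2)\le6ar^2$.

Use $m(r+1)-1$ of the categories, and give each $ar$ records. Fix disjoint sets $G_1,\dots,G_r$, each consisting of $m$ of these categories. Independently choose a uniform $i_g\in G_g$ and give it $a$ further records. The set $I=\{i_1,\dots,i_r\}$ holds $T$ records, as do any $r+1$ of the other $(m-1)(r+1)$ categories. So there are $mT\le N$ records, and $\mathrm{OPT}_m=T$.

Let $S$ be the set of used categories in the output leaf that has fewest of them, with ties broken by position. Then $|S|\le r$, so this leaf holds at most $T-a|I\setminus S|$ records. Moreover,
$$2|I\setminus S|\ \ge\ |I\triangle S|\ \ge\ \#\{g:S\cap G_g\ne\{i_g\}\}.$$

Fix $g$ and the choices in the other sets. Let $P_i$ be the output law when $i_g=i$, and let $E_i$ be the event $S\cap G_g=\{i\}$. These events are disjoint, and the datasets are at distance $2a$. Hence, for each $j\in G_g$,
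$$1\ \ge\ P_j(E_j)+e^{-2\epsilon a}\sum_{i\ne j}P_i(E_i).$$
Sum over $j$ and use $e^{2\epsilon a}\le e^2m$ to get
$$\frac1m\sum_iP_i(E_i)\le\frac{e^2m}{e^2m+m-1}<\frac{15}{16}.$$
The average loss is therefore at least $ar/32\ge\sqrt{aL/6}/32$. Since $a\ge\min\{(\log m)/(2\epsilon),L/4\}$, the claim follows. ∎

### B.2 Two tools for several attributes

The lower bounds rest on the fact that a private output cannot link identifiers to records.

**Lemma 1.** *Fix $sn$ records, with $n$ of them carrying each of $s\ge2$ labels. Assign them distinct identifiers by a uniformly random bijection $\sigma$ onto $[sn]$, and write these into designated attributes. Suppose an $\epsilon$-DP mechanism outputs a map $\psi$ from identifiers to labels or to "no guess". Then the number $K$ of records whose label is guessed correctly satisfies*
$$\mathbb EK\le\frac{sn\,e^{4\epsilon}}{e^{4\epsilon}+s-1}\le e^{4\epsilon}n.$$

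*Proof.* Exchanging the identifiers of records $x$ and $x'$ takes four additions and removals, and preserves the law of $\sigma$. Thus
$$\Pr[\psi(\sigma x)=\mathrm{label}(x)]\le e^{4\epsilon}\Pr[\psi(\sigma x')=\mathrm{label}(x)].$$
Summing over ordered pairs with different labels gives $(s-1)n\,\mathbb EK\le e^{4\epsilon}n(sn-\mathbb EK)$. ∎

For the upper bounds, a *marking* declares each category of each attribute to be heavy or light. A *coin tree* specifies, at each internal node $v$, an attribute, a side for each heavy category, and a bias $q_v$. Each light category goes left with probability $q_v$, independently across both nodes and categories. The *value* of a coin tree is its least expected leaf count.

**Lemma 2.** *Let $D'\subseteq D$ have $mT$ records. Suppose that for every marking, some coin tree of a permitted shape with $m$ leaves has value at least $\rho T$ on $D'$. Then, for $0<\eta<1$, Algorithm 2 run on $D$ satisfies*
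$$\mathbb E\,\mathrm{occ}\ge(\rho-\eta)T-\frac C\epsilon\left(m\log p+\frac{m^5}{\eta^2}\log\frac m\eta\right).$$

*Proof.* We may assume $T>0$. Mark a category heavy if its count in $D'$ exceeds $\Delta=\eta^2T/(2m^3)$. Each attribute then has at most $H=2m^4/\eta^2$ heavy categories.

Take the promised coin tree, and put $\gamma=\eta/(4m^2)$. For each node, choose an interval $I_v\subseteq[\gamma,1-\gamma]$ of length $\gamma$ whose points are all within $2\gamma$ of $q_v$. Consider the event that a draw from $\mu$ has the same shape, attributes and sides for heavy categories, and has each bias in $I_v$. Its probability is at least $(4p)^{-m}\gamma^{m(H+1)}$.

Condition on this event and on the biases. The probability that a record reaches a given leaf is a product of fewer than $m$ factors, each of which has moved by at most $2\gamma$. Every expected leaf count on $D'$ is therefore at least $\rho T-2\gamma m^2T=(\rho-\eta/2)T$.

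Changing the coin of one light category at one node changes a leaf count by at most that category's count. The Efron–Stein inequality bounds the variance of a function of independent variables by one quarter of the sum of the squared maximal changes. Here the bound is $m\cdot mT\Delta/4=\eta^2T^2/(8m)$. By Chebyshev's inequality and a union bound, all leaves hold at least $(\rho-\eta)T$ records with conditional probability at least $1/2$.

Occupancy on $D$ is at least occupancy on $D'$. The claim now follows from (1). ∎

Below, we obtain $D'$ by keeping exactly $T$ records in each leaf of an optimal tree, where $T$ is the relevant optimum. We also allow records to carry nonnegative weights, in which case counts mean total weights.

### B.3 Theorem 2: A free shape keeps exactly one half

**Lemma 3.** *Suppose a tree with $m$ leaves has weight $T>0$ in every leaf. Then, for every marking, some coin tree with $m$ leaves has value at least $T/2$.*

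*Proof.* Rescale the weights so that $T=2$. For a weighted dataset $D$, let $\kappa(D)$ be the largest number of leaves in a coin tree of value at least 1, or zero if there is no such tree. We use three properties.

1. $\kappa$ is monotone in the weights.
2. Suppose a coin split sends expected weights $D_L$ and $D_R$ to its children. Then $\kappa(D)\ge\kappa(D_L)+\kappa(D_R)$. To see this, attach the two best subtrees, or use monotonicity if one term is zero.
3. If all records are light in one common attribute and have total weight $g\in\mathbb N$, then $\kappa\ge g$. Repeated coin splits on that attribute divide the weight into $g$ equal parts.

We claim that for every weighted dataset $D$ and every ordinary tree $\tau$ with leaf weights $u_j$,
$$\kappa(D)\ \ge\ F(\tau,D):=\sum_j\min\{u_j-1,\,1\}.\tag{3}$$
This proves the lemma, since $F=m$ in our case and surplus leaves can be removed by merging siblings.

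We prove (3) by induction on $\tau$. It is clear for a single leaf. Otherwise, let $F_L$ and $F_R$ be the contributions of the two subtrees. Among the records that are light in the root attribute, let $\alpha$ be the weight that $\tau$ sends left, and $\beta$ the weight that it sends right. If $\alpha+\beta=0$, apply property 2 and induction. Otherwise, put
$$g=\lfloor\alpha+\beta\rfloor,\qquad\theta=1-\frac g{\alpha+\beta},\qquad X=F_L-\alpha,\qquad Y=F_R-\beta.$$
Then $\theta(\alpha+\beta)<1$ and $F(\tau,D)=g+X+Y+\theta(\alpha+\beta)$.

Make a first coin split on the root attribute, diverting each light category to a pool with probability $1-\theta$. The pool has weight $g$, and so supplies $g$ leaves. On the other branch, make a second split on the same attribute. It sends heavy categories as $\tau$ does, and sends all light categories to one side.

If that side is the left, the original left subtree loses weight $(1-\theta)\alpha$, and the right subtree loses $\beta$. By monotonicity we may ignore any weight gained. Removing weight $w$ lowers $F$ by at most $w$. We may equally choose the right side. Since $\kappa$ is an integer, induction gives
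$$\kappa(D)\ge g+\max\big\{\lceil X+\theta\alpha\rceil+\lceil Y\rceil,\ \ \lceil X\rceil+\lceil Y+\theta\beta\rceil\big\}.$$
If $\lceil X+\theta\alpha\rceil=\lceil X\rceil$ and $\lceil Y+\theta\beta\rceil=\lceil Y\rceil$, the maximum is at least $X+\theta\alpha+Y+\theta\beta$. Otherwise it is at least $X+Y+1$, which is larger. In both cases (3) holds. ∎

**Proof of (a).** Combine Lemmas 2 and 3. ∎

**Proof of (b).** It suffices to prove the bound $(\frac12+3\eta)T$ for $\eta\le1/4$. Choose integers $s\ge e^{4\epsilon}/(4\eta^3)$ and $\ell$ with $s2^{-\ell}\le\eta$. Let $T$ be any positive multiple of $2^{s\ell+1}$.

*The dataset.* Attribute $A$ has categories $a_1,\dots,a_s$, together with $sT/2$ identifiers. The other attributes form a vector $Y\in\{0,1\}^{s\ell}$, divided into $s$ strings of length $\ell$. Let $Q_j$ be the subcube on which the $j$th string is all ones. For each $j$, include:

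- $T$ copies of each point $(a_j,y)$ with $y\notin Q_j$. We call these points *atoms*.
- $T/2$ records with $A=a_j$, spread evenly over $Q_j$.
- $T/2$ records with identifiers and label $j$, spread evenly over $Q_j$.

The last two kinds form *part $j$*. Assign the identifiers as in Lemma 1. Let $m$ be $s$ plus the number of atoms. It does not depend on $T$, and there are $mT$ records.

A perfectly balanced tree first uses $A$ to form $s$ groups, the $j$th containing $a_j$ and the identifiers of part $j$. In group $j$, it tests the bits of the $j$th string in turn. The all-ones branch holds exactly part $j$. Every other branch consists of atoms, and is split into single points. Hence $\mathrm{OPT}_m=T$.

*A guess from the tree.* Each leaf is a box $U\times R$, where $U$ is a set of categories of $A$ and $R$ is a subcube. Set $\psi(i)=j$ if some leaf $U\times Q_j$ has $i\in U$. This is well defined, because any such leaf contains the point $(i,1,\dots,1)$.

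Suppose that $\mathrm{occ}\ge(\frac12+2\eta)T$. At least $s$ leaves contain no atom. Those for which $U$ contains no $a_j$ hold only identifier records, so there are at most $s/(1+4\eta)$ of them.

Consider any other atom-free leaf, with $a_j\in U$. Then $R\subseteq Q_j$, so the parts other than $j$ contribute at most $s2^{-\ell}T\le\eta T$ records. If $R\ne Q_j$, part $j$ contributes at most $T/2$, and the leaf is too small. Hence $R=Q_j$, and the leaf holds at least $\eta T$ identifier records of label $j$. All of these are guessed correctly. It follows that
$$K\ge\eta T\left(s-\frac s{1+4\eta}\right)\ge2\eta^2sT.$$

Lemma 1 gives $\mathbb EK\le e^{4\epsilon}T/2$. By Markov's inequality, the event $\mathrm{occ}\ge(\frac12+2\eta)T$ has probability at most $e^{4\epsilon}/(4\eta^2s)\le\eta$. Since always $\mathrm{occ}\le T$, we get $\mathbb E\,\mathrm{occ}\le(\frac12+3\eta)T$. This holds on average over the assignments of identifiers, and hence for one of them. ∎

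### B.4 Theorem 3: A complete shape keeps a fraction of order $m^{-1/2}$

**Lemma 4.** *Suppose a complete tree $\tau$ with $m=2^d$ leaves has weight $T>0$ in every leaf. Then, for every marking, some complete coin tree of depth $d$ has value at least $T/(7\sqrt m)$.*

*Proof.* Rescale so that $T=1$, and put $t=1/(7\sqrt m)$. The *origin* of a record is the first node on its path in $\tau$ at which its category is light, if there is such a node. Let $w_{v,j}$ be the weight in leaf $j$ with origin $v$, and let $W_v=\sum_jw_{v,j}$. Call an internal node $v$ of depth $i$ *rich* if $W_v\ge tm2^{-i}$.

Replace the subtree at each topmost rich node $v$ by a complete subtree of the same depth, in which every node uses the attribute of $v$ and bias $1/2$. Elsewhere, keep the attributes and the sides of the heavy categories. Records with origin $v$ still reach $v$ with certainty. So every leaf below $v$ has expected weight at least $t$.

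To choose the remaining biases, consider an auxiliary walk down $\tau$. It starts at the root, with a uniformly random leaf as its target. At a node $v$ of depth $i$ with $W_v>0$, it redraws its target with probability
$$z_i=\tfrac16\left(\tfrac23\right)^i,$$
choosing leaf $j$ with probability $w_{v,j}/W_v$. At every node it then steps toward its current target. Let $\pi(v)>0$ be the probability that it visits $v$, and set $q_v=\pi(\text{left child of }v)/\pi(v)$.

Fix a leaf $j$ with no rich ancestor, and let $v$ be its ancestor at depth $i$. A record of leaf $j$ with origin $v$ reaches $v$ with certainty. From there on, each heavy category sends it the correct way. It therefore reaches $j$ with probability at least
$$\frac{\pi(j)}{\pi(v)}\ \ge\ z_i\frac{w_{v,j}}{W_v}\prod_{l>i}(1-z_l)\ \ge\ \frac{z_iw_{v,j}}{2W_v},$$
where we used $\sum_lz_l\le1/2$.

Write $w_i=w_{v,j}$, and let $w_*=1-\sum_iw_i$ be the weight in leaf $j$ that has no origin. Since $W_v<tm2^{-i}$, the expected weight reaching $j$ is at least
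$$w_*+\frac1{12tm}\sum_i\left(\tfrac43\right)^iw_i^2\ \ge\ w_*+\frac{(1-w_*)^2}{48tm}\ \ge\ w_*+t(1-w_*)^2\ \ge\ t.$$
The first inequality is Cauchy–Schwarz, with $\sum_i(3/4)^i\le4$. The second uses $48t^2m\le1$, and the third uses $t\le1/2$. ∎

**Proof of (a).** Combine Lemmas 2 and 4, with $\eta=1/(56\sqrt m)$. ∎

**Proof of (b).** Put $\ell=\lfloor d/2\rfloor-1\ge1$ and $s=2^\ell$.

*The dataset.* Take a complete *reference tree* of depth $d$, in which the children of $v$ are $v0$ and $v1$. There is one attribute $X_v$ for each internal node. Its categories are $0$, $1$ and $sT$ further identifiers. For a leaf $j$, define the point $e_j$ by setting $X_v=1$ if $j$ is in the subtree at $v1$, and $X_v=0$ otherwise.

For each of the $s$ nodes $u$ at depth $\ell$, call the leaf $u1\cdots1$ *special*. For each non-special leaf $j$, include $T$ copies of $e_j$, and call this point an *atom*. For the special leaf $j$ below $u$, include $T$ *special records* with label $u$. Each agrees with $e_j$ on the attributes of depth at least $\ell$, and carries its own identifier in all attributes of smaller depth. Assign the identifiers as in Lemma 1.

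The reference tree, with each identifier routed toward its label, has $T$ records in every leaf. So $\mathrm{OPT}^{\rm c}_m=T$.

*Comparing a tree with the reference tree.* Let $\tau$ be any complete tree of depth $d$. Say that its root *matches* the reference root. Suppose a node $x$ of depth at most $\ell$ matches $v$. Call $x$ *faithful* if it splits on $X_v$ and separates 0 from 1; its corresponding children then match $v0$ and $v1$. Otherwise call $x$ *deviant*. By induction, the atoms reaching a node that matches $v$ are exactly those below $v$.

Let $x$ be a deviant node that matches $v$ and has $2^h$ leaves below it. Note that $h\ge2$. There are three cases.

- If its split does not separate 0 from 1, one child receives no atom.
- If it uses $X_w$ with $w$ outside the subtree at $v$, that attribute is constant on the atoms below $v$. Again one child receives no atom.
- Otherwise it separates 0 from 1 on $X_w$, for a proper descendant $w$ of $v$. One child then receives only the atoms in the subtree at $w1$, of which there are at most $2^{h-2}$.

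Each child has $2^{h-1}$ leaves. In all cases, at least a quarter of the leaves below $x$ contain no atom.

*A guess from the tree.* The path of a special record through faithful nodes of depth less than $\ell$ depends only on its identifier. Set $\psi(i)=u$ if identifier $i$ leads in this way to a node matching $u$ at depth $\ell$. Otherwise make no guess.

Suppose first that at least $s/2$ reference nodes of depth $\ell$ have no faithful match. The subtrees at deviant nodes are disjoint, and they then contain at least $m/2$ leaves. So at least $m/8$ leaves contain no atom. These leaves share at most $sT$ records, which gives $\mathrm{occ}\le8sT/m$.

Otherwise, at least $s/2$ such nodes $u$ have a faithful match. For each, the node matching $u1$ has one more leaf than it has atoms, so at least $\mathrm{occ}$ special records reach it. These records have $X_u=1$, so their label is $u$, and they are guessed correctly. This gives $\mathrm{occ}\le2K/s$.

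Combining the two cases with Lemma 1,
$$\mathbb E\,\mathrm{occ}\le\frac{8sT}m+\frac{2e^{4\epsilon}T}s\le\frac{10e^{4\epsilon}T}{\sqrt m},$$
because $\sqrt{m/8}\le s\le\sqrt m/2$. Some assignment of identifiers does no better than this average. ∎
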